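# Separation by Boolean combinations of homogeneous tree languages is Ackermann-hard, and undecidable when one exception is allowed

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A tree language is *syntactically homogeneous*, in Fulop's sense, when the phrases that may fill a position depend on the position alone. We ask whether two given regular tree languages can be separated by a Boolean combination of homogeneous languages or, equivalently, of languages of deterministic top-down tree automata. This problem is shown to be Ackermann-hard, as is separation by finite unions, and no primitive recursive function bounds the number of components required. If a component may tolerate one misplaced word per sentence, separation by Boolean combinations is undecidable, even with one of the two languages fixed. The lower bounds hold for binary trees over two words and for classical categorial lexicons of three words. It follows that the path languages of forest algebra, whose membership problem is decidable, have an undecidable separation problem. Decidability without exceptions is left open in general. We prove it when the number of components is bounded, and when finite samples take the place of single sentences.

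## 1.1 Introduction

Fulop (2003) turned Bloomfield's (1933) parts of speech into a condition on languages of term-labeled trees: positions of the same shape must admit the same forms. He called such languages syntactically homogeneous and proposed a procedure for discovering their lexicons. The condition is severe, since agreement between a subject and its verb already violates it. A natural remedy is to combine finitely many homogeneous languages.

Can such a description be found when one exists? Following the practice of working from clear cases (Chomsky, 1957), suppose that we have a regular set $K$ of clear sentences and a regular set $L$ of clear non-sentences. We want a language of the prescribed kind that contains $K$ and avoids $L$. Deciding whether there is one is the *separation problem*.

In the setting used here, the regular homogeneous languages are those of deterministic top-down tree automata. Separation by one such language is decidable, because the path closure of $K$ is the least candidate (Virágh, 1980); Clemente and Skrzypczak (2021) treat infinite trees. The Boolean closure was studied by Jurvanen (1992). Löding and Thomas (2024) showed how to decide whether a regular language is a Boolean combination of a fixed number of components. That is a *membership* problem, the case of separation in which $L$ is the complement of $K$.

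We prove that once the number of components is unrestricted, separation admits no primitive recursive algorithm. This holds for finite unions and for Boolean combinations, whether or not the components must be regular. If the components of a Boolean combination may also tolerate one misplaced word, separation admits no algorithm at all. A single construction gives both results. It turns a counter machine into two regular tree languages whose separability expresses termination. Separators that can distinguish one occurrence from two can verify an exact computation, and the others can still verify a computation with lossy counters.

The second result also concerns the *path languages* of Bojańczyk, Straubing and Walukiewicz (2012), who characterized them by identities. This class has decidable membership, and we show that it has undecidable separation. For finite semigroups, Rhodes and Steinberg (1999) obtained a similar contrast with a specially constructed class.

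Three ideas in the proof have precedents. Reducing termination to separability is familiar from context-free languages (Szymanski and Williams, 1976). Kopczyński (2016) and Bojańczyk (2017) hide structure from a separator by padding, the latter to prove undecidability for deterministic tree-walking automata. Their separators read symbols in order, whereas ours see each root-to-leaf path in isolation. Matching decrements with increments, and the resulting divide between faulty and exact counters, appears in Demri and Lazić (2009).

We do not determine whether the problem without exceptions is decidable, and our lower bounds do not concern membership. The last section gives two decidable cases.

## 1.2 Homogeneous languages and their combinations

Fix a finite vocabulary $V$. A *tree* is a word of $V$ or a pair $[s,t]$ of trees. Nodes have *addresses* in $\{\ell,r\}^*$, and the *shape* of a tree is its set of addresses. Regular tree languages are given by nondeterministic top-down automata.

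We use only those term-labeled trees in which every left daughter is applied to its sister. The lambda term is then determined by the tree and can be omitted.

A *usage* $C$ is a tree with one subtree replaced by a placeholder. Its *form class* in a language $L$ is $\{s : C[s]\in L\}$. For our trees, two usages are shape-equivalent in Fulop's sense just when their placeholders have the same address. The language $L$ is *homogeneous* if shape-equivalent usages obtained from its trees always have the same form class.

An *occurrence* is a pair $(u,a)\in\{\ell,r\}^*\times V$. The set $\mathrm{Occ}(t)$ contains $(u,a)$ when $t$ has the word $a$ at address $u$. For a set $P$ of occurrences and a number $e\ge 0$, put

$$H_e(P)=\{t : |\mathrm{Occ}(t)\setminus P|\le e\}. \tag{1.1}$$

Thus $P$ says where each word may stand, and $e$ is the number of exceptions tolerated. The next lemma is the known connection between subtree exchange and path closure (Virágh, 1980; Nivat and Podelski, 1997).

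**1 LEMMA** *A language is homogeneous if and only if it equals $H_0(P)$ for some $P$.*

*Proof.* If $C$ and $C'$ have their placeholders at the same address, then $\mathrm{Occ}(C'[s])\subseteq \mathrm{Occ}(C[s])\cup\mathrm{Occ}(C'[s'])$. Hence $H_0(P)$ is homogeneous.

Conversely, let $L$ be homogeneous, let $P$ collect the occurrences of its trees, and let $F_u$ collect their subtrees at address $u$. Suppose $s_1\in F_{u\ell}$ and $s_2\in F_{ur}$. In a tree of $L$ that branches at $u$, we may substitute first $s_1$ and then $s_2$ without leaving $L$. So $[s_1,s_2]\in F_u$. By induction from the leaves, the subtree at $u$ of any $t\in H_0(P)$ lies in $F_u$. At the root this gives $t\in L$. The inclusion $L\subseteq H_0(P)$ is immediate. □

**2 EXAMPLE** The language consisting of [she, sings] and [they, sing] is not homogeneous, since its occurrences also license [she, sing]. It is a union of two homogeneous languages.

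Call $P$ *regular* if $\{u:(u,a)\in P\}$ is regular for each $a$. The languages $H_0(P)$ with $P$ regular are those accepted by deterministic top-down automata. Write $\mathcal U$ for the class of their finite unions. Write $\mathcal B_e$ for the Boolean combinations of languages $H_{e'}(P)$ with $e'\le e$ and $P$ regular.

Our inseparability argument covers a much larger class. A *coloring* is any map from occurrences to a finite set. The *census* of a tree is the multiset of the colors of its occurrences. Let $\mathcal C$ consist of all languages in which membership is determined by the census under some coloring. Then

$$\mathcal U\subseteq\mathcal B_0\subseteq\mathcal B_1\subseteq\cdots\subseteq\mathcal C. \tag{1.2}$$

Indeed, for a Boolean combination of $k$ languages $H_{e_i}(P_i)$, regular or not, we can color each occurrence by the sets $P_i$ that contain it. This uses at most $2^k$ colors.

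A pair $(K,L)$ is *$\mathcal X$-separable* if some $X\in\mathcal X$ has $K\subseteq X$ and $X\cap L=\emptyset$. Unless otherwise stated, $V=\{0,1\}$ from now on.

## 1.3 Hiding the branching of a forest

Let $\Gamma$ be a finite alphabet, whose letters we identify with $1,\dots,|\Gamma|$. A *forest* is finite, nonempty and unordered, and its nodes are labeled from $\Gamma$. The *string* of a leaf is the sequence of labels from its root down to it. Different leaves may have the same string. We encode forests as trees in such a way that a census cannot reliably detect where their branches part.

A *layout* of a forest gives each node an index $i\ge0$, with distinct indices for siblings. The roots count as siblings. A node with label $a$ and index $i$ receives the *block*

$$b(i,a)=r^i\,\ell^{\,a}\,r.$$

Its address is the concatenation of the blocks from its root down to it.

The blocks form a prefix code. Consequently the addresses of the leaves are pairwise incomparable under the prefix order, and the string of a leaf can be decoded from its address by a finite-state device.

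A tree *realizes* a forest if, for some layout, its occurrences of the word 1 are exactly at the addresses of the leaves of the forest. Every layout has realizations, obtained by filling out the tree with 0's. A tree realizes at most one forest up to isomorphism.

**3 LEMMA** *For every coloring $\chi$ with $k$ colors there is a map $\chi^*$ on $\Gamma^+$, taking at most $k^2$ values, with the following property. If the strings of the leaves of two forests give the same multiset of $\chi^*$-values, then the forests have realizations with the same shape and the same census.*

*Proof.* Fix a nonprincipal ultrafilter on $\mathbb N$, and say "almost all" for membership in it. Define $\kappa(u,w)$, for addresses $u$ and strings $w$, by induction on $|w|$. Put

$$\kappa(u,\varepsilon)=(\chi(u,0),\chi(u,1)),$$

and let $\kappa(u,aw)$ be the value that $\kappa(u\,b(i,a),w)$ takes for almost all $i$. Put $\chi^*(w)=\kappa(\varepsilon,w)$.

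Given forests $f$ and $f'$ as in the statement, lay out their disjoint union from the top down. Consider a node labeled $a$ whose parent has address $u$, taking $u=\varepsilon$ for a root. Only finitely many strings $aw$ lead from this node to a leaf. Almost every $i$ therefore satisfies

$$\kappa(u\,b(i,a),w)=\kappa(u,aw)$$

for all of them. Choose such an $i$ that no sibling has yet received. Following these equations down a branch, we see that a leaf with string $w$ and address $v$ has $\kappa(v,\varepsilon)=\chi^*(w)$.

Take a binary shape in which all the resulting leaf addresses are leaves. Let $t$ have 1 at the addresses coming from $f$ and 0 elsewhere. Define $t'$ likewise from $f'$. These trees realize $f$ and $f'$.

By hypothesis, the addresses $v$ from $f$ can be paired off with the addresses $v'$ from $f'$ so that $\kappa(v,\varepsilon)=\kappa(v',\varepsilon)$. Each pair contributes $\chi(v,1)$ and $\chi(v',0)$ to the census of $t$. It contributes $\chi(v',1)$ and $\chi(v,0)$, which are the same two colors, to the census of $t'$. At all other leaves the trees agree. □

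## 1.4 Counter machines as pairs of languages

The *instructions* on $d$ counters are $\mathrm{inc}_c$, $\mathrm{dec}_c$ and $\mathrm{zero}_c$ for $1\le c\le d$. An instruction sequence is *valid* if, executed from empty counters, it never decrements an empty counter and performs $\mathrm{zero}_c$ only when $c$ is empty. We write $w_l$ for the $l$th letter of $w$ and $w_{\le l}$ for its prefix of length $l$.

A *machine* $M$ is a finite graph with an initial state and with instructions on its edges. A *control sequence* is the label of a path from the initial state, and a *run* is a valid control sequence. The machine *terminates* if it has no infinite run. By König's lemma, its runs then have bounded length.

Call $M$ *lossy* if every state has a loop labeled $\mathrm{dec}_c$ for every $c$. No infinite run can end in these loops alone. So adding the loops to a machine has the same effect on termination as the usual convention that counters may decrease spontaneously.

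We use two published facts.

1. Termination of two-counter machines started from empty counters is undecidable (Minsky, 1967).
2. Termination of lossy machines, with $d$ part of the input, is Ackermann-hard (Schnoebelen, 2010). Initial counter values can be supplied by increments.

Hardness is understood under primitive recursive reductions (Schmitz, 2016). It excludes any algorithm with primitive recursive running time.

Let $\Gamma$ consist of the instructions and four *final letters* $\bullet,\dashv,\flat,\sharp$, which will label only leaves. We define two families of forests. Each forest has a *stem*, a chain of nodes descending from its single root and labeled by a nonempty instruction sequence.

A **supply forest** has an arbitrary stem, and exactly the following further nodes:

1. A leaf $\dashv$ is a child of the last stem node.
2. A leaf $\flat$ and a leaf $\sharp$ are children of one and the same stem node.
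3. From each stem node labeled $\mathrm{inc}_c$ hangs one additional chain, called a *$c$-token*. It reads $v{\dashv}$ or $v\bullet$, where $v$ is an instruction sequence without $\mathrm{zero}_c$. In the second case $v$ must end in $\mathrm{dec}_c$.

A **demand forest** for $M$ has a control sequence of $M$ as its stem, and exactly the following further nodes:

1. One or more leaves $\dashv$ are children of the last stem node.
2. A leaf $\flat$ is a child of the $i$th stem node and a leaf $\sharp$ is a child of the $j$th, for some $i<j$.
3. Each stem node labeled by a decrement has one child $\bullet$.

Let $K_d$ be the set of realizations of supply forests, and $L_M$ the set of realizations of demand forests. The language $K_d$ depends only on the number of counters.

**4 LEMMA** *The languages $K_d$ and $L_M$ are disjoint and regular, and automata for them can be constructed in polynomial time.*

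*Proof.* The leaves $\flat$ and $\sharp$ are siblings in a supply forest and not in a demand forest. This gives disjointness.

Each family can be generated from the top down with polynomially many states. On the stem, a state records the current label, the state of $M$ where relevant, and which of $\flat,\sharp$ have been placed. On a token, it records the counter and the current label. A node has at most four children, apart from repeated leaves $\dashv$.

The tree automaton guesses the children of a forest node and carries the list of those still to be placed down a right branch. Where appropriate, it also carries permission to place extra leaves $\dashv$. At each step it either requires the left subtree to contain only 0's, or places a child with label $a$ by following $\ell^a r$ and requiring only 0's in the side trees within that left subtree. At the end of the block it repeats the process, or reads 1 if the child is a leaf. When placement is complete, the rest of the right branch contains only 0's. □

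The idea is that each decrement in a demand forest must be matched by a token. We say that a token *pays at $l$*, relative to a demand stem $w$, if the string of its leaf is $w_{\le l}\bullet$.

**5 EXAMPLE** The sequence $w=\mathrm{inc}_1\,\mathrm{inc}_1\,\mathrm{dec}_1\,\mathrm{zero}_1$ is not valid. Nevertheless a supply forest with stem $w$ can have both its tokens pay at 3. Apart from $\flat$ and $\sharp$, it then has the same *set* of strings as a demand forest with stem $w$. One unit of the counter has been lost, and the loss shows only in the multiplicity of $w_{\le3}\bullet$.

**6 PROPOSITION** *If $M$ has a run of length greater than $k^2$, then for every coloring with $k$ colors there are trees in $K_d$ and $L_M$ with the same shape and the same census. In particular, if $M$ does not terminate, $(K_d,L_M)$ is not $\mathcal C$-separable.*

*Proof.* Let $w$ be the run, and take $\chi^*$ from Lemma 3. There are $1\le i<j\le|w|$ with

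$$\chi^*(w_{\le i}\flat)=\chi^*(w_{\le j}\flat).$$

Reading $w$ from left to right, match each decrement with an earlier, still unmatched increment of the same counter. The number of unmatched increments always equals the value of the counter. So this is possible, and no increment of $c$ is unmatched when $\mathrm{zero}_c$ is performed.

Form a supply forest with stem $w$ and with $\flat,\sharp$ at position $j$. The token of a matched increment follows $w$ as far as its decrement and ends in $\bullet$. Every other token follows $w$ to the end and ends in $\dashv$.

Form a demand forest with stem $w$, with $\flat$ at $i$ and $\sharp$ at $j$, and with as many leaves $\dashv$ as the supply forest has.

The two multisets of strings differ only in that one contains $w_{\le j}\flat$ where the other contains $w_{\le i}\flat$. Lemma 3 gives the required trees. □

**7 PROPOSITION** *Suppose that $M$ terminates. Then*

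*(a) $(K_d,L_M)$ is $\mathcal B_1$-separable;*

*(b) if $M$ is lossy, $(K_d,L_M)$ is $\mathcal U$-separable.*

*Proof.* Let $N$ bound the lengths of runs. The *head* of a string is its prefix of length $N+2$, or the whole string if it is shorter. If $u$ is a concatenation of blocks, color $(u,1)$ by the head of the string decoded from $u$. Give all other occurrences a further, neutral color. There are finitely many colors, and each color class is regular. The non-neutral census of a realization is the multiset of the heads of the strings of its forest.

Final letters occur only at the ends of strings. Hence in our forests, a string of length at most $N+2$ shares its head with no different string.

Consider a demand forest with stem $w$, and put $m=\min(|w|,N+1)$. Both parts use the following observation.

> (∗) If every head of the demand forest is a head of a given supply forest, then $m=N+1$.

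Otherwise $|w|\le N$. The strings $w_{\le i}\flat$ and $w_{\le j}\sharp$ would then be strings of the supply forest. They have different lengths, whereas its two strings ending in $\flat$ and $\sharp$ have equal length.

**(a)** Suppose that a supply forest and a demand forest have the same multiplicity for every head, when multiplicities are counted as $0$, $1$, or at least $2$. We show that $w_{\le m}$ is valid.

Take a supply string ending in $\bullet$ or $\dashv$. If its length is at most $N+2$, it is a demand string, so it is $w{\dashv}$ or is $w_{\le l}\bullet$ with $l\le m$. If it is longer, its head consists of instructions and must be a prefix of $w$.

Applied to the end of the supply stem, this shows that the supply stem begins with $w_{\le m}$. Each increment in $w_{\le m}$ therefore issues a token. Applied to the tokens, it shows that each of them either pays at some $l\le m$ or has a string beginning with $w_{\le m}$.

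If $w_l=\mathrm{dec}_c$ and $l\le m$, the string $w_{\le l}\bullet$ occurs exactly once in the demand forest. So exactly one token pays at $l$. It is a $c$-token issued before $l$. Consequently, for every $l\le m$,

$$|w_{\le l}|_{\mathrm{inc}_c}-|w_{\le l}|_{\mathrm{dec}_c} \tag{1.3}$$

is the number of $c$-tokens issued by position $l$ that have not paid by position $l$. In particular it is nonnegative. If $w_l=\mathrm{zero}_c$, any such token would contain $\mathrm{zero}_c$ in its chain, which is forbidden. So (1.3) is zero in that case.

Thus $w_{\le m}$ is a run and $m\le N$, contradicting (∗).

It follows that a tree of $K_d$ and a tree of $L_M$ never have the same non-neutral census, counted up to 2. If $P$ is the complement of a color class, membership in $H_0(P)$ and $H_1(P)$ determines whether that color occurs zero times, once, or more often. Each of the finitely many truncated censuses therefore defines a language in $\mathcal B_1$. The union of those that meet $K_d$ is a separator.

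**(b)** Suppose only that every head of a demand forest is a head of a given supply forest.

For each $l\le m$ with $w_l=\mathrm{dec}_c$, choose a token paying at $l$, and let $h(l)<l$ be the stem position that issues it. The string of this token is $w_{\le l}\bullet$. Hence $w_{h(l)}=\mathrm{inc}_c$, and $w$ has no $\mathrm{zero}_c$ between $h(l)$ and $l$. The map $h$ is injective, because a stem node issues only one token and a token has only one leaf.

Execute $w_{\le m}$, treating $\mathrm{zero}_c$ as an instruction to empty $c$. Each decrement has its own earlier increment since the last emptying, so no empty counter is decremented. Since $M$ is lossy, we can carry out each emptying by inserting $\mathrm{dec}_c$ loops just before the test. This produces a run of length at least $m$. Again $m\le N$, contradicting (∗).

For $t\in K_d$, let $P_t$ contain the occurrences whose color is neutral or appears in $t$. Then $t\in H_0(P_t)$, and we have just shown that $H_0(P_t)$ avoids $L_M$. There are only finitely many different sets $P_t$, all regular. So $\bigcup_{t\in K_d}H_0(P_t)$ is a separator in $\mathcal U$. □

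## 1.5 The difficulty of separation

**8 THEOREM** *Let $\mathcal X$ be a class of languages of binary trees over two words, and consider $\mathcal X$-separability of pairs of disjoint regular languages.*

*(a) If $\mathcal U\subseteq\mathcal X\subseteq\mathcal C$, the problem is Ackermann-hard. This includes separation by finite unions, and by Boolean combinations, of homogeneous languages, regular or not.*

*(b) If $\mathcal B_1\subseteq\mathcal X\subseteq\mathcal C$, the problem is undecidable, even when the first language is the fixed language $K_2$.*

*Proof.* By Propositions 6 and 7, $(K_d,L_M)$ is $\mathcal X$-separable if and only if $M$ terminates. In case (a) this holds for every lossy machine, and in case (b) for every machine. Apply Lemma 4 and the two facts quoted in Section 1.4. □

**9 COROLLARY** *No primitive recursive function of the size of the automata bounds the number of homogeneous components needed to separate a $\mathcal U$-separable pair, even if all Boolean combinations are permitted. For $\mathcal B_1$-separable pairs, no computable function bounds the number of components $H_e(P)$ needed.*

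*Proof.* If $k$ components separate $(K_d,L_M)$, then by Proposition 6 every run of $M$ has length at most $(2^k)^2=4^k$. Given a bound $k$, we could therefore decide termination by searching for a run of length $4^k+1$. A bound of the first kind would give a primitive recursive algorithm for lossy machines. One of the second kind would give an algorithm for all machines. □

The difficulty is already present in the simplest type-logical grammars.

**10 COROLLARY** *Both lower bounds of Theorem 8 hold for term-labeled tree languages given by classical (application-only) categorial lexicons with three words and the single slash $/$.*

*Proof.* Add a word $g$, and define $0^\circ=0$, $1^\circ=1$ and $[s,t]^\circ=[[g,s^\circ],t^\circ]$. Take the states of an automaton as primitive types, with its initial state as the sentence type. For each transition $q\to[q_1,q_2]$, assign $g$ the type $(q/q_2)/q_1$. For each transition $q\to a$, assign $a$ the type $q$. This lexicon generates exactly the trees $t^\circ$ with $t$ accepted.

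Let $\psi$ be the injective morphism with $\psi(\ell)=\ell r$ and $\psi(r)=r$. The occurrences of $t^\circ$ are the pairs $(\psi(u),a)$ for $(u,a)\in\mathrm{Occ}(t)$, together with occurrences of $g$ that depend only on the shape of $t$. Proposition 6 supplies trees of equal shape, so it carries over by pulling colorings back along $\psi$.

For Proposition 7, let $P^\circ$ consist of the $\psi$-image of $P$ and all occurrences of $g$. It is regular when $P$ is, and $t^\circ\in H_e(P^\circ)$ just when $t\in H_e(P)$. □

A language of unranked forests is a *path language* if it is a Boolean combination of conditions "at least $j$ nodes are reached from a root along a label sequence in $R$," with $R$ regular. Bojańczyk, Straubing and Walukiewicz (2012) characterize this class, and its subclass with $j=1$, by identities of the syntactic forest algebra. Both classes thus have decidable membership.

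**11 COROLLARY** *Separation of regular forest languages by path languages is undecidable. With $j=1$ only, it is Ackermann-hard.*

*Proof.* Regard a binary tree as an unranked one. Label the root with a special symbol and every other node with the last letter of its address, and add to the label of each leaf its word. This translation effectively preserves regularity.

Label sequences of leaves now correspond to occurrences, and those of internal nodes depend only on the shape. So Proposition 6 excludes separation by path languages when $M$ does not terminate. The separators of Proposition 7 use $j\le2$ in part (a) and $j=1$ in part (b). □

## 1.6 Two decidable cases

The first case extends the fixed-number result of Löding and Thomas (2024) to separation. It also shows that nonregular components never help.

**12 PROPOSITION** *Given regular $K,L$ and numbers $k,e$, one can decide whether $(K,L)$ is separated by a Boolean combination of $k$ languages $H_{e_i}(P_i)$ with $e_i\le e$. If so, the $P_i$ can be chosen regular. The same holds for unions.*

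*Proof.* There are finitely many choices of the Boolean function and the $e_i$. Fix one. A set of occurrences is a tuple of sets of nodes of the infinite binary tree, one set for each word. Finite trees, their membership in $K$ or $L$, and condition (1.1) are all definable there in monadic second-order logic. So is the assertion that $P_1,\dots,P_k$ yield a separator. Satisfiability of such a formula is decidable (Rabin, 1969), and a satisfiable formula has a regular solution (Rabin, 1972). □

The second case is closer to Fulop's procedure, which takes a sample as input. A *sample* is a nonempty finite set of trees. Call $(K,L)$ *separable on samples* if there is a finite family of homogeneous languages such that, for all samples $F\subseteq K$ and $G\subseteq L$, some member of the family includes exactly one of $F$ and $G$.

**13 PROPOSITION** *Separability on samples is decidable for regular $K$ and $L$.*

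*Proof.* Let $K[P]$ collect the occurrences of the trees in $K\cap H_0(P)$, and define $L[P]$ likewise. Put $\Phi(P)=K[P]\cap L[P]$, a subset of $P$. Let $P_0$ contain all occurrences, and put $P_{n+1}=\Phi(P_n)$. We claim that the pair is separable on samples if and only if some $P_n$ is empty.

If $P_n=\emptyset$, take the languages $H_0(K[P_m])$ and $H_0(L[P_m])$ for $m<n$. Suppose that none of them distinguishes $F$ from $G$. If both samples lie in $H_0(P_m)$, then $F\subseteq H_0(K[P_m])$ and $G\subseteq H_0(L[P_m])$, so both lie in $H_0(P_{m+1})$. By induction both lie in $H_0(\emptyset)=\emptyset$, which is impossible.

Suppose that no $P_n$ is empty. Given finitely many languages $H_0(Q_i)$, color occurrences by their membership in the $Q_i$. Choose $n$ such that $P_n$ and $P_{n+1}$ have the same set $C$ of colors. For each color in $C$, choose an occurrence in $P_{n+1}$ of that color, and trees of $K\cap H_0(P_n)$ and $L\cap H_0(P_n)$ containing it. The two resulting samples both have color set $C$, so no $H_0(Q_i)$ distinguishes them. This proves the claim.

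The map $\Phi$ is monotone, and membership in $\Phi(P)$ is witnessed by a finite subset of $P$. Hence $P_n$ is empty just when $\Phi^n(U)$ is empty for all finite $U$. This holds for some $n$ exactly when

1. no nonempty finite $U$ satisfies $\Phi(U)=U$, and
2. the number of steps in which $\Phi^n(U)$ stabilizes is bounded over all finite $U$.

The first condition is monadic second-order, and so decidable. For the second we use the theorem of Blumensath, Otto and Weyer (2014): given a monadic second-order formula $\varphi(X,x)$ positive in $X$, one can decide whether its least fixed-point induction takes a bounded number of stages on all finite labeled binary trees.

Represent $U$ by marked nodes in the tree of prefixes of binary codes of its elements. The sets $U\setminus\Phi^n(U)$ are the stages of the following formula: $x\in U$, and for at least one of $K,L$, every tree of that language whose occurrences include $x$ and lie within $U$ has an occurrence in $X$. This formula is positive in $X$. □

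It remains open whether separation of single sentences by $\mathcal U$ or $\mathcal B_0$ is decidable. Our reduction cannot settle the matter, because termination of lossy machines is decidable. Whatever the answer, Theorem 8 shows that no discovery procedure for these classes can determine in primitive recursive time whether two regular sets of clear cases admit a description.
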